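# Optimal Query Complexity of Nonsmooth Stochastic Black-Box Bilevel Optimization at Every Level of Hessian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box bilevel optimization seeks a stationary point of a hierarchical problem from noisy function values. Let the upper and lower levels have dimensions $d_1$ and $d_2$. The best known query complexity is $O(d_1(d_1+d_2)^2\epsilon^{-2})$ with a nonsmooth regularizer and $O((d_1+d_2)\epsilon^{-2})$ without one. Both results need the sampled lower-level Hessians to have bounded variance $\sigma^2$. We give a Bregman proximal method that, for every $\sigma\in[1,\infty]$, needs
$$O\big(d_1\epsilon^{-2}\min\{\sigma^2,\epsilon^{-1}\}+d_2\epsilon^{-3/2}\min\{\sigma,\epsilon^{-1/4}\}\big)$$
queries. This is $O(d_1\epsilon^{-2}+d_2\epsilon^{-3/2})$ under the standard assumptions, and $O(d_1\epsilon^{-3}+d_2\epsilon^{-7/4})$ with no assumption on sampled Hessians. In high dimension, we prove a matching lower bound for all randomized algorithms and every $\sigma$.

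## 1 Introduction

Bilevel optimization models learning tasks in which one problem depends on the solution of another, such as hyper-parameter tuning and meta-learning. We consider
$$\min_{x\in\mathcal X\subseteq\mathbb R^{d_1}}\Phi(x)=F(x)+h(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y).\tag{1}$$
Here $f=\mathbb E f(\cdot\,;\xi)$ may be nonconvex, $g=\mathbb E g(\cdot\,;\zeta)$ is strongly convex in $y$, and $h$ is a known convex regularizer. Only values of the sample functions are available. Throughout, $\epsilon$ bounds the *squared* norm of the gradient mapping, and cited rates are converted to this convention.

Aghasi & Ghadimi (2024) gave the first complexity bound, for $h=0$. The BreZOSBA method (Anonymous, n.d.), our starting point, handles $h$ by mirror descent and has a stated complexity of $O(d_1(d_1+d_2)^2\epsilon^{-2})$. For $h=0$ and smooth sample functions, Aghasi et al. (2025) and Rando & Vaiter (2026) obtained $O((d_1+d_2)\epsilon^{-2})$, which treats the two dimensions alike.

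We show that the two dimensions have different costs, and we determine both. Define
$$N_\sigma(\epsilon)=d_1\epsilon^{-2}\min\{\sigma^2,\epsilon^{-1}\}+d_2\epsilon^{-3/2}\min\{\sigma,\epsilon^{-1/4}\}.$$
Theorem 1 solves (1) with $O(N_\sigma(\epsilon))$ queries in all dimensions. Theorem 2 shows that $\Omega(N_\sigma(\epsilon))$ queries are necessary when $d_1$ is large. Even without any bound on the Hessian noise, the coefficient of $d_2$ is smaller than in all the earlier bounds of Table 1.

**Table 1:** Query complexities, with $d=d_1+d_2$. The lower bounds hold in high dimension.

| Method | Nonsmooth $h$ | Requirement beyond bounded gradient variance | Queries |
|---|---|---|---|
| BreZOSBA (Anonymous, n.d.) | yes | bounded Hessian variance | $O(d_1d^2\epsilon^{-2})$ |
| Aghasi et al. (2025) | no | smooth samples | $O(d\epsilon^{-2})$ |
| HF-ZOBA (Rando & Vaiter, 2026) | no | smooth samples | $O(d\epsilon^{-2})$ |
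| This paper | yes | bounded Hessian variance | $\Theta(d_1\epsilon^{-2}+d_2\epsilon^{-3/2})$ |
| This paper | yes | none | $\Theta(d_1\epsilon^{-3}+d_2\epsilon^{-7/4})$ |

## 2 Related Works

### 2.1 Hypergradient and Bregman Methods

Our algorithm uses several known components. Neumann series for hypergradients appear in Ghadimi & Wang (2018), and stochastic iterations on the associated linear system in Dagréou et al. (2022). Yang et al. (2023) replace Hessian-vector products by finite differences, and Rando & Vaiter (2026) use a normalized zeroth-order version. The mirror step follows Ghadimi et al. (2016), Huang et al. (2022) and Anonymous (n.d.).

We track the lower level with the recursive momentum of Cutkosky & Orabona (2019), corrected by Hessian-vector products as in Arjevani et al. (2020). In single-level problems, the exponent $7/4$ is known to arise from a Lipschitz Hessian (Cutkosky & Mehta, 2020).

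Shamir (2017) controls symmetric differences by concentration of measure. The accuracy of random sketches on a fixed linear functional is classical (Alon et al., 1999). Our main addition is a Gaussian coupling, Lemma 1(c), which carries this accuracy through *nonlinear* finite-difference solvers.

### 2.2 Lower Bounds

Randomly rotated chains are the standard source of lower bounds for stationarity (Carmon et al., 2020; Arjevani et al., 2023). Xia & Yuan (2026) prove $\Omega(d\epsilon^{-2})$ for single-level zeroth-order problems. They lock each link of a chain behind a hidden vector, and simulate the oracle from a prefix of the chain. Our instances share this architecture.

For bilevel problems with stochastic gradients, Gu et al. (2026) and Pan & Yang (2026) prove $\Omega(\epsilon^{-3})$. Our $d_1$ bound uses a scalar lifting like that of Pan & Yang. Our $d_2$ bound needs a different instance, in which the hidden vector is the lower-level solution itself.

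## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The map $\mathcal P_R$ projects onto the centered ball of radius $R$. We write $w=(x,y)$ and $d=d_1+d_2$, and use $\nabla_1,\nabla_2$ for the block gradients. A vector of one block is padded with zeros when used in $\mathbb R^d$.

### 3.2 Problem Setting

**Assumption 1.** On $\mathbb R^d$, $f$ and $\nabla f$ have Lipschitz constants $L_0^f$ and $L_1^f$.

**Assumption 2.** On $\mathbb R^d$, $\nabla g$ and $\nabla^2g$ have Lipschitz constants $L_1^g$ and $L_2^g$. Each $g(x,\cdot)$ is $\mu_g$-strongly convex.

**Assumption 3.** $\mathcal X$ and $h$ are closed and convex. The initial point $x^1\in\mathcal X$ satisfies $\Delta=\Phi(x^1)-\inf_{\mathcal X}\Phi<\infty$.

**Assumption 4.** The sample functions are $C^1$. For every $w$,
$$\|\nabla f(w;\xi)-\nabla f(w)\|_{L^2}\le\sigma_f,\qquad\|\nabla g(w;\zeta)-\nabla g(w)\|_{L^2}\le\sigma_g.$$

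**Assumption 5.** Let $\sigma\in[1,\infty]$. If $\sigma<\infty$, then $g(\cdot\,;\zeta)$ is $C^2$ and $\|\nabla^2g(w;\zeta)-\nabla^2g(w)\|_{L^2}\le\sigma$ for every $w$. If $\sigma=\infty$, nothing is assumed.

For finite $\sigma$, these are the assumptions of Anonymous (n.d.), read on the whole space because Gaussian perturbations leave $\mathcal X$. We omit the requirement that $g$ itself be Lipschitz, which is incompatible with strong convexity on $\mathbb R^{d_2}$.

A *query* specifies a level, a point $w$ and an index $i$. It returns $f(w;\xi_i)$ or $g(w;\zeta_i)$, where the samples are independent and unobserved. Our method evaluates each sample at no more than four points. Our lower bound permits unlimited reuse.

Set
$$L=1+L_0^f+L_1^f+L_1^g+L_2^g+\sigma_f+\sigma_g,\qquad\kappa=L/\mu_g.$$
The symbol $\lesssim$ hides constants depending only on $L$ and $\kappa$. At a point $w$, let
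$$H=\nabla_{22}^2g,\qquad J=\nabla_{12}^2g\in\mathbb R^{d_1\times d_2},\qquad\bar\nabla f=\nabla_1f-JH^{-1}\nabla_2f.$$
Then $\|H^{-1}\nabla_2f\|\le\kappa$, $\|JH^{-1}\|\le\kappa$ and $\|\bar\nabla f\|\le2\kappa L$.

**Proposition 1** (Ghadimi & Wang, 2018). *The map $y^*$ is $\kappa$-Lipschitz, $\nabla F$ has Lipschitz constant $L_F\lesssim1$, and $\|\bar\nabla f(x,y)-\nabla F(x)\|\lesssim\|y-y^*(x)\|$.*

### 3.3 Gaussian Smoothing

Let $q(\cdot\,;\omega)$ be a random $C^1$ function whose mean $q$ has a Lipschitz gradient. For $i\in\{1,2\}$, draw independent samples $\omega_j$ and directions $v_j\sim\mathcal N(0,I_{d_i})$, and set
$$\hat\nabla_i^nq(w)=\frac1n\sum_{j=1}^n\frac{q(w+\eta v_j;\omega_j)-q(w-\eta v_j;\omega_j)}{2\eta}\,v_j.$$

**Lemma 1.** *Suppose $\mathbb E\|\nabla_iq(w+\eta v;\omega)\|^2\le M^2$, and let $\nu=\hat\nabla_i^nq(w)-\mathbb E\hat\nabla_i^nq(w)$.*

*(a) $\mathbb E\hat\nabla_i^nq(w)=\mathbb E\nabla_iq(w+\eta v)$.*

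*(b) $\mathbb E\|W\nu\|^2\le6M^2\|W\|_F^2/n$ for every fixed matrix $W$.*

*(c) On an extended probability space, $\nu=\varsigma G+e$, where $G\sim\mathcal N(0,I_{d_i})$, $\varsigma$ is a scalar, and, for an absolute constant $C$,*
$$\mathbb E\varsigma^2\le M^2/n,\qquad\mathbb E\|e\|^2\le CM^2\log(2d_i)/n.$$

By (b), the error of a $d_2$-dimensional estimate scales with $d_1$ once it is multiplied by $JH^{-1}$. Part (c) will extend this effect to odd Lipschitz maps.

## 4 Zeroth-Order Bilevel Algorithm with Residual Correction

### 4.1 Hypergradient Estimation

For $\lambda>0$ and $r\in\mathbb R^d\setminus\{0\}$, define
$$g_{\lambda,r}(w;\zeta)=\frac{\|r\|}{2\lambda}\Big[g\Big(w+\frac{\lambda r}{\|r\|};\zeta\Big)-g\Big(w-\frac{\lambda r}{\|r\|};\zeta\Big)\Big],$$
and let $g_{\lambda,0}=0$. Its gradient approximates $\nabla^2g(w)r$ with effective noise level
$$\bar\sigma(\lambda)=\max\{1,\min\{\sigma,1/\lambda\}\}.$$

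**Lemma 2.** *(a) $\|\nabla g_{\lambda,r}(w;\zeta)\|_{L^2}\le L\bar\sigma(\lambda)\|r\|$ for all $w$ and $r$.*

*(b) Fix $w$ and $\lambda\ge\eta\sqrt d$. For $r\in\mathbb R^{d_2}$,*
$$\mathbb E\hat\nabla_1^ng_{\lambda,r}(w)=Jr+\mathcal R_1(r),\qquad\mathbb E\hat\nabla_2^ng_{\lambda,r}(w)=Hr+\mathcal R_2(r),$$
*where $\mathcal R_1,\mathcal R_2$ are odd, positively homogeneous and $4L\lambda$-Lipschitz.*

Given an accuracy $\delta\in(0,1/2]$, choose
$$\eta=\frac\delta{\sqrt d},\quad K=\Big\lceil\kappa\log\frac1\delta\Big\rceil,\quad\theta=1-\frac1{2\kappa},\quad\lambda_1=\delta^{3/10},\quad\lambda_2=\delta^{7/10},$$
$$n=\Big\lceil\frac{d_1\bar\sigma(\delta)^2}{\delta^2}+\frac{d_2\bar\sigma(\sqrt\delta)}{\delta}\Big\rceil,\qquad n_k=\lceil(\theta^k+1/K)n\rceil.$$

**Algorithm 1: Hypergradient estimate at $w$.** Every estimator is evaluated at $w$ with fresh randomness.

1. *Coarse solve.* Set $z_0=0$. For $0\le k<K$, let
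$$z_{k+1}=\mathcal P_\kappa\big(z_k+L^{-1}\hat\nabla_2^{n_k}(f-g_{\lambda_1,z_k})\big).$$
2. *Residual.* Set $z=z_K$ and $r_0=\hat\nabla_2^n(f-g_{\delta,z})$.
3. *Correction.* For $0\le k<K-1$, let $r_{k+1}=r_k-L^{-1}\hat\nabla_2^{n_k}g_{\lambda_2,r_k}$. Set $\bar r=L^{-1}\sum_{k<K}r_k$.
4. Return $D_x=\mathcal P_{2\kappa L}\big(\hat\nabla_1^n(f-g_{\delta,z})-\hat\nabla_1^ng_{\lambda_2,\bar r}\big)$.

This is one round of classical iterative refinement, so the biases of the two solves multiply to $\lambda_1\lambda_2=\delta$. The difficulty is that $r_0$ can be mostly noise, with norm much larger than one. We will show that this noise has little effect on the $d_1$ output coordinates.

### 4.2 Mirror Descent and Lower-Level Tracking

Let $\psi_t$ be continuously differentiable and $\rho$-strongly convex. It may be chosen adaptively. With the Bregman distance $\mathcal B_{\psi_t}(x,x')=\psi_t(x)-\psi_t(x')-\langle\nabla\psi_t(x'),x-x'\rangle$, define
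$$x_t^+(D)=\arg\min_{x\in\mathcal X}\big\{\langle D,x\rangle+h(x)+\alpha^{-1}\mathcal B_{\psi_t}(x,x^t)\big\}.$$
Set $\tau=\delta\bar\sigma(\sqrt\delta)\le1$ and $B=\lceil6(8\kappa)^4n\rceil$.

**Algorithm 2: Main iteration.** Start from $w^1=(x^1,y^1)$ and $D_y^1=\hat\nabla_2^Bg(w^1)$. For $t=1,\dots,T$:

1. Compute $D_x^t$ by Algorithm 1 at $w^t$.
2. Set $x^{t+1}=x_t^+(D_x^t)$ and $y^{t+1}=y^t-D_y^t/L$.
3. Let $p^t=w^{t+1}-w^t$ and $\beta_t=\max\{\tau/(8\kappa),\|p^t\|/2\}$. With two fresh batches, set
$$D_y^{t+1}=(1-\tau)\big[D_y^t+\hat\nabla_2^Bg_{\beta_t,p^t}(w^t+p^t/2)\big]+\tau\hat\nabla_2^Bg(w^{t+1}).$$

Output a uniformly random iterate among $x^1,\dots,x^T$.

## 5 Convergence Analysis

We bound both the measure $\mathcal G^t=(x^{t+1}-x^t)/\alpha$ used for BreZOSBA and the exact gradient mapping
$$\mathcal G_*^t=\big(x_t^+(\nabla F(x^t))-x^t\big)/\alpha.$$
In the unconstrained Euclidean case with $h=0$, $\mathcal G_*^t=-\nabla F(x^t)$. Assumptions 1–5 hold throughout this section, and the proofs are in the appendices.

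**Lemma 3.** *There is $\delta_0>0$, depending only on $L$ and $\kappa$, such that for $\delta\le\delta_0$ and every $w$, Algorithm 1 satisfies $\mathbb E\|D_x-\bar\nabla f(w)\|^2\lesssim\delta^2$.*

**Lemma 4.** *Let $S=1+\|y^1-y^*(x^1)\|^2+T\delta^2$. Then*
$$\sum_{t=1}^T\mathbb E\|y^t-y^*(x^t)\|^2\le6\kappa^2S+6\kappa^4\sum_{t=1}^T\mathbb E\|x^{t+1}-x^t\|^2.$$

**Theorem 1.** *There are $c_1,C>0$, depending only on $L$ and $\kappa$, such that for $\delta\le\delta_0$ and $0<\alpha\le c_1\rho$, Algorithm 2 makes at most $CTn$ queries and*
$$\frac1T\sum_{t=1}^T\mathbb E\max\{\|\mathcal G^t\|^2,\|\mathcal G_*^t\|^2\}\le\frac{10\Delta}{\alpha\rho T}+\frac C{\rho^2}\Big(\frac{1+\|y^1-y^*(x^1)\|^2}T+\delta^2\Big).$$
*In particular, for $\epsilon\in(0,1]$, the choices $\alpha=c_1\rho$, $\delta=\Theta(\sqrt\epsilon)$ and $T=\Theta(1/\epsilon)$ make the left side at most $\epsilon$ with $O(N_\sigma(\epsilon))$ queries. The hidden constants depend only on $L,\kappa,\rho,\Delta$ and $\|y^1-y^*(x^1)\|$.*

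**Remark 1.** Smooth samples, as assumed by Aghasi et al. (2025) and Rando & Vaiter (2026), give a constant $\sigma$. Theorem 1 therefore applies in their setting. Its order is never worse than theirs, and for $d_2\ge d_1$ it is better by a factor of order $\min\{d_2/d_1,\epsilon^{-1/2}\}$.

## 6 Matching Lower Bound

**Theorem 2.** *There are absolute constants $c_0,C_0,\epsilon_0>0$ with the following property. Let $\sigma\in[1,\infty]$, $0<\epsilon\le\epsilon_0$, $d_2\ge1$ and*
$$d_1\ge C_0\epsilon^{-3/2}\log(d/\epsilon).$$
*For every randomized algorithm making at most $c_0N_\sigma(\epsilon)$ queries, there is an instance satisfying Assumptions 1–5 on which its output $\hat x$ has $\mathbb E\|\nabla F(\hat x)\|^2>\epsilon$. The instance has $\mathcal X=\mathbb R^{d_1}$, $h=0$, $w^1=0$, $\sigma_f=0$, $\mu_g=1/2$ and $L,\Delta,\|y^*(0)\|\le C_0$.*

## 7 Conclusion

In high dimension, problem (1) has query complexity $\Theta(N_\sigma(\epsilon))$, with no logarithmic gap. The cost of each upper-level coordinate grows quadratically in $\sigma$ until $\sigma=\epsilon^{-1/2}$. The cost of each lower-level coordinate grows linearly until $\sigma=\epsilon^{-1/4}$.

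We have not optimized the constants or the dependence on $\kappa$, and our method has inner loops of logarithmic length. We do not claim optimality for small $d_1$, or for the smaller class with uniformly smooth samples.

## A Proofs of Lemmas 1 and 2

We use four facts about $v\sim\mathcal N(0,I)$. The first three are in Boucheron et al. (2013), and the last is due to Talagrand (1996). Let $\phi$ be locally Lipschitz with $\mathbb E\|\nabla\phi\|^2<\infty$.

- **(G1)** $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$.
- **(G2)** $\mathbb E[\phi^2\log\phi^2]-\mathbb E\phi^2\log\mathbb E\phi^2\le2\mathbb E\|\nabla\phi\|^2$.
- **(G3)** If $\phi$ is 1-Lipschitz, then $\Pr(\phi>\mathbb E\phi+t)\le e^{-t^2/2}$.
- **(G4)** A law with relative entropy $I$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2I$.

### A.1 Proof of Lemma 1

Write $m=d_i$. Fix $\omega$ with $M_\omega^2=\mathbb E_v\|\nabla_iq(w+\eta v;\omega)\|^2<\infty$, and let
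$$D(v)=\frac{q(w+\eta v;\omega)-q(w-\eta v;\omega)}{2\eta}.$$
This function is odd and $\mathbb E_v\|\nabla D\|^2\le M_\omega^2$. By (G1), $\mathbb E_vD^2\le M_\omega^2$.

*Parts (a) and (b).* For a unit vector $a$, Gaussian integration by parts gives
$$\mathbb E_v[D^2\langle a,v\rangle^2]=\mathbb E_vD^2+2\mathbb E_v[D\langle a,v\rangle\partial_aD]\le3M_\omega^2+\tfrac12\mathbb E_v[D^2\langle a,v\rangle^2].$$
Apply this first to symmetric truncations of $D$, rearrange, and use monotone convergence. Averaging over $\omega$ gives $\mathbb E[D^2vv^\top]\preceq6M^2I$, and independence gives (b). Part (a) follows from Fubini's theorem and integration by parts.

*Part (c).* The case $M_\omega=0$ is trivial, so rescale to $M_\omega=1$. By (G2) and $x\log x\ge-1$, we have $\mathbb E_v[D^2\log_+D^2]\le3$.

Round $D$ toward zero to a multiple $\tilde D$ of $m^{-1/2}$, and let $p_j=\Pr_v(\tilde D=j/\sqrt m)$. Conditioned on this event, $v$ has relative entropy $\log(1/p_j)$. Use (G4) to couple it to a standard Gaussian $v'$; optimal couplings can be chosen measurably in the conditioning variables. The conditional law of $v'$ is always the same, so $v'$ is independent of $(\omega,\tilde D)$.

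For $j\ne0$, we have $p_j\log(1/p_j)\le p_j\log j^4+j^{-4}$. Hence, still for fixed $\omega$,
$$\mathbb E\|\tilde D(v-v')\|^2\le\frac2m\sum_{j\ne0}j^2p_j\log\frac1{p_j}\le4\mathbb E[\tilde D^2\log(m\tilde D^2)]+7\le4\log m+19.$$
Also $\mathbb E\|(D-\tilde D)v\|^2\le1$. Undo the scaling and average over $\omega$. We obtain $Dv=\tilde Dv'+e'$, where
$$\mathbb E\tilde D^2\le M^2,\qquad\mathbb Ee'=\mathbb E[Dv],\qquad\mathbb E\|e'\|^2\le CM^2\log(2m).$$

Take $n$ independent copies. Given the $\tilde D_j$, the vector $n^{-1}\sum_j\tilde D_jv_j'$ has law $\mathcal N(0,\varsigma^2I)$, where $\varsigma^2=n^{-2}\sum_j\tilde D_j^2$. It can therefore be written as $\varsigma G$. Setting $e=n^{-1}\sum_j(e_j'-\mathbb Ee_j')$ proves (c). ∎

### A.2 Proof of Lemma 2

(a) The population gradient has norm at most $L_1^g\|r\|$. By Assumption 4, the noise has $L^2$ norm at most $\sigma_g\|r\|/\lambda$. If $\sigma<\infty$, then
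$$\nabla g_{\lambda,r}(w;\zeta)=\frac12\int_{-1}^1\nabla^2g(w+t\lambda r/\|r\|;\zeta)\,r\,dt,$$
so the noise also has $L^2$ norm at most $\sigma\|r\|$. These bounds give (a).

(b) By Lemma 1(a), $\mathcal R_2(r)=\|r\|\,b(r/\|r\|)$, where
$$b(u)=\frac{\mathbb E[\nabla_2g(w+\eta v+\lambda u)-\nabla_2g(w+\eta v-\lambda u)]}{2\lambda}-Hu.$$
The map $b$ is odd. On the unit ball, $\|Db\|\le L(\lambda+\eta\sqrt d)\le2L\lambda$, and hence $\|b\|\le2L\lambda$. With $u=r/\|r\|$, the Jacobian of $\mathcal R_2$ at $r\ne0$ is $b(u)u^\top+Db(u)(I-uu^\top)$, which has norm at most $4L\lambda$. The proof for $\mathcal R_1$ is the same. ∎

## B Proof of Lemma 3

Choose $\delta_0\le1/2$ so that, for all $\delta\le\delta_0$,
$$(1-1/\kappa+4\lambda_2)^2+6K\delta^{1/10}\le\theta^2.\tag{2}$$
Write $\ell=\log(2d_2)$ and $V=\bar\sigma(\delta)^2/n$. The choice of $n$ gives
$$d_1V\le\delta^2,\qquad\frac{d_2\bar\sigma(\lambda_1)^2}n\le\lambda_1^2\delta^{1/10},\qquad\frac{d_2\bar\sigma(\lambda_2)^2}n\le\delta^{1/10},\qquad\ell V\lesssim K\delta^2.\tag{3}$$
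The second bound uses $\bar\sigma(\lambda_1)\le\min\{\bar\sigma(\sqrt\delta),\delta^{-3/10}\}$. The third uses $\bar\sigma(\lambda_2)\le\min\{\delta^{-1/5}\bar\sigma(\sqrt\delta),\delta^{-7/10}\}$. The last follows from the first if $d_2\le\delta^{-4}$. Otherwise, $\ell V\le\delta^{-2}\log(2d_2)/d_2\le\delta^2\log(2\delta^{-4})$.

Let $A=I-H/L$, so that $0\preceq A\preceq(1-1/\kappa)I$ and $\|A^K\|\le\delta$.

**Step 1: the coarse solve.** Let $z^*=H^{-1}\nabla_2f$. The projection is nonexpansive and fixes $z^*$. Lemmas 1 and 2 give
$$\|z_{k+1}-z^*\|_{L^2}-(1-1/\kappa)\|z_k-z^*\|_{L^2}\lesssim\lambda_1+\sqrt{Kd_2\bar\sigma(\lambda_1)^2/n}\lesssim\lambda_1.$$
Thus the residual $\varrho=\nabla_2f-Hz$ satisfies $\|\varrho\|_{L^2}\lesssim\lambda_1$. Note that
$$\bar\nabla f=(\nabla_1f-Jz)-JH^{-1}\varrho.\tag{4}$$

**Step 2: noise in the correction.** From now on, $\mathcal R_1$ and $\mathcal R_2$ refer to the step $\lambda_2$. Write
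$$r_0=\bar\varrho+\nu_0,\qquad r_{k+1}=Ar_k-\mathcal R_2(r_k)/L+\nu_{k+1},$$
where $\bar\varrho=\mathbb E[r_0\mid z]$ satisfies $\|\bar\varrho-\varrho\|\lesssim\delta$. The $\nu_k$ are martingale differences. Conditionally on the past, Lemma 1 applies to $\nu_k$ with $M^2/n$ replaced by $V_k$, where
$$V_0\lesssim V,\qquad V_{k+1}=\bar\sigma(\lambda_2)^2\|r_k\|^2/n_k.$$

By (2), (3) and $n_k\ge n/K$, we have $\mathbb E\|r_{k+1}\|^2\le\theta^2\mathbb E\|r_k\|^2$. Also $\mathbb E\|r_0\|^2\lesssim1+d_2V$. Since $\bar\sigma(\lambda_2)\le\bar\sigma(\delta)$, the third bound in (3) gives $\bar\sigma(\lambda_2)^2\mathbb E\|r_0\|^2/n\lesssim V$. Using $n_k\ge\theta^kn$, we conclude that
$$\sum_{k<K}\mathbb EV_k\lesssim V,\qquad\bar\sigma(\lambda_2)^2\,\mathbb E\|\bar r\|^2/n\lesssim V.\tag{5}$$

By Lemmas 1 and 2 and $d_1V\le\delta^2$, the two estimates in the last line of Algorithm 1 have $L^2$ distance $\lesssim\delta$ from $\nabla_1f-Jz$ and $J\bar r+\mathcal R_1(\bar r)$, respectively. By (4), it remains to compare the latter with $JH^{-1}\varrho$.

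**Step 3: the linear part.** For arbitrary inputs $\mathbf a=(a_0,\dots,a_{K-1})$, consider the recursion
$$r_0=a_0,\qquad r_{k+1}=Ar_k-\mathcal R_2(r_k)/L+a_{k+1}.$$
Set $W_j=JH^{-1}(I-A^j)$. Unrolling the recursion gives
$$J\bar r+\mathcal R_1(\bar r)=\sum_{k<K}W_{K-k}a_k+\Psi(\mathbf a),\qquad\Psi(\mathbf a)=\mathcal R_1(\bar r)-\frac1L\sum_{k<K}W_{K-1-k}\mathcal R_2(r_k).$$
The algorithm corresponds to $\mathbf a=(\bar\varrho+\nu_0,\nu_1,\dots,\nu_{K-1})$.

We have $\|W_K\bar\varrho-JH^{-1}\varrho\|_{L^2}\lesssim\delta$. Each $W_j$ has $d_1$ rows and norm at most $\kappa$, so $\|W_j\|_F^2\le d_1\kappa^2$. Orthogonality of martingale differences, Lemma 1(b) and (5) give
$$\mathbb E\Big\|\sum_kW_{K-k}\nu_k\Big\|^2\le6d_1\kappa^2\sum_k\mathbb EV_k\lesssim\delta^2.$$

**Step 4: the nonlinear part.** The deterministic map $\Psi$ is odd and positively homogeneous. By (2), $r\mapsto Ar-\mathcal R_2(r)/L$ is $\theta$-Lipschitz. Two input sequences therefore satisfy $\sum_k\|r_k-r_k'\|\le2\kappa\sum_k\|a_k-a_k'\|$. Hence, for some $\Lambda\lesssim\lambda_2$,
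$$\|\Psi(\mathbf a)-\Psi(\mathbf a')\|\le\Lambda\sum_k\|a_k-a_k'\|.\tag{6}$$

Apply Lemma 1(c) successively, each time conditioning on the past and on the auxiliary variables already constructed. This gives $\nu_k=\varsigma_kG_k+e_k$, where the $G_k$ are independent standard Gaussians and
$$\sum_k\mathbb E\varsigma_k^2\lesssim V,\qquad\sum_k\mathbb E\|e_k\|^2\lesssim\ell V.$$
By (6) and (3),
$$\big\|\Psi(\mathbf a)-\Psi((\varsigma_kG_k)_k)\big\|_{L^2}\lesssim\lambda_2\big(\lambda_1+\sqrt{K\ell V}\big)\lesssim\delta+\lambda_2K\delta\lesssim\delta.$$

The scales $\varsigma_k$ depend on earlier Gaussians, so we bound $\Psi$ uniformly over all scales. Fix a unit vector $s\in\mathbb R^K$. By (6) and Cauchy–Schwarz, the map $G=(G_k)_k\mapsto\Psi((s_kG_k)_k)$ is $\Lambda$-Lipschitz. It is also odd, so (G1) bounds its expected norm by $\Lambda\sqrt{d_1}$. By (G3), its norm exceeds $\Lambda(\sqrt{d_1}+t)$ with probability at most $e^{-t^2/2}$.

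Take a net of the unit sphere in $\mathbb R^K$ with mesh $\varepsilon'=\delta/\sqrt{Kd_2}$ and at most $(3/\varepsilon')^K$ points. Put
$$t^2=2K\log(3/\varepsilon')+4\log(1/\delta)\lesssim K^2+K\ell.$$
By Markov's inequality, $\|G\|\le1/\varepsilon'$ except with probability $\delta^2$. A union bound, (6) and homogeneity now give an event $\mathcal E$ of probability at least $1-2\delta^2$ on which
$$\|\Psi((s_kG_k)_k)\|\le\Lambda(\sqrt{d_1}+t+1)\|s\|\qquad\text{for all }s\in\mathbb R^K.$$
Consequently, by (3),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Psi((\varsigma_kG_k)_k)\|^2\big]\lesssim\lambda_2^2(d_1+K^2+K\ell)V\lesssim\lambda_2^2K^2\delta^2\lesssim\delta^2.$$

The final projection does not increase the error, so these estimates give $\mathbb E[\mathbf 1_{\mathcal E}\|D_x-\bar\nabla f\|^2]\lesssim\delta^2$. Outside $\mathcal E$, the error is at most $4\kappa L$, which contributes at most $32\kappa^2L^2\delta^2$. ∎

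## C Proofs of Lemma 4 and Theorem 1

The mirror step satisfies the following inequalities (Ghadimi et al., 2016, Lemma 1 and Proposition 1):
$$\langle D,x_t^+(D)-x^t\rangle+h(x_t^+(D))-h(x^t)\le-\frac\rho\alpha\|x_t^+(D)-x^t\|^2,$$
$$\|x_t^+(D)-x_t^+(D')\|\le\frac\alpha\rho\|D-D'\|.\tag{7}$$

Write $X_t=\mathbb E\|x^{t+1}-x^t\|^2$ and $Y_t=\mathbb E\|y^t-y^*(x^t)\|^2$. Since $D_x^t$ is bounded and $h$ has an affine minorant, the first inequality shows inductively that each $X_t$ is finite.

### C.1 Proof of Lemma 4

Let $\bar g(w)=\mathbb E\nabla_2g(x,y+\eta v)$. Then $\|\bar g-\nabla_2g\|\le L\delta$, and the Jacobian $D\bar g$ is $L$-Lipschitz. Set
$$e^t=(D_y^t-\bar g(w^t))/L,\qquad E_t=\mathbb E\|e^t\|^2.$$
Let $X,Y,E$ denote the sums of $X_t,Y_t,E_t$ over $1\le t\le T$. The recursions below show inductively that $Y_t$ and $E_t$ are finite.

An exact gradient step in $y$ contracts by $1-1/\kappa$. Therefore
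$$\|y^{t+1}-y^*(x^{t+1})\|\le(1-1/\kappa)\|y^t-y^*(x^t)\|+\|e^t\|+\delta+\kappa\|x^{t+1}-x^t\|.$$
Convexity of the square gives $Y_{t+1}\le(1-1/\kappa)Y_t+3\kappa(E_t+\delta^2+\kappa^2X_t)$. Summing,
$$Y\le3\kappa^2(S+E+\kappa^2X).\tag{8}$$
The update of $y$ also gives $\mathbb E\|p^t\|^2\le X_t+3(Y_t+E_t+\delta^2)$.

Put $\gamma=(8\kappa)^{-2}$ and $s=\bar\sigma(\sqrt\delta)$, so that $\tau=\delta s$ and $6d_2/B\le\gamma^2\delta/s$. We have $\bar\sigma(\beta_t)\le s/\sqrt\gamma$. Indeed, either $\sigma\le\delta^{-1/2}$ and $s=\sigma$, or $\tau=\sqrt\delta$ and $\beta_t\ge\sqrt\gamma/s$.

Condition on everything before step 3 of Algorithm 2. There are three new sources of error.

*Bias of the difference estimate.* Its mean is
$$\frac12\int_{-1}^1D\bar g\Big(w^t+\frac{p^t}2+u\beta_t\frac{p^t}{\|p^t\|}\Big)p^t\,du.$$
With $\|p^t\|/2$ in place of $\beta_t$, this equals $\bar g(w^{t+1})-\bar g(w^t)$. The two steps differ by at most $\sqrt\gamma\tau$, so the bias is at most $L\sqrt\gamma\tau\|p^t\|$.

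*Variance of the difference estimate.* By Lemmas 1 and 2, it is at most
$$(6d_2/B)L^2\bar\sigma(\beta_t)^2\|p^t\|^2\le L^2\gamma\tau\|p^t\|^2.$$

*Variance of the fresh estimate.* Lemma 1 applies with $M=L(1+\|y^{t+1}-y^*(x^{t+1})\|)$. After multiplication by $\tau^2/L^2$, the expected variance is at most $2\gamma\tau\delta^2(1+Y_{t+1})$. The same calculation gives $E_1\le2\gamma\tau(1+Y_1)$.

Using $(1-\tau)^2\|a+b\|^2\le(1-\tau)\|a\|^2+\|b\|^2/\tau$, we obtain
$$E_{t+1}\le(1-\tau)E_t+2\gamma\tau\big[\mathbb E\|p^t\|^2+\delta^2(1+Y_{t+1})\big].$$
Sum over $t<T$, add the bound on $E_1$, and apply (8):
$$E\le2\gamma(4S+X+4Y+3E)\le32\gamma\kappa^2(S+\kappa^2X+E).$$
Since $32\gamma\kappa^2=1/2$, we get $E\le S+\kappa^2X$. Substituting into (8) proves the lemma. ∎

### C.2 Proof of Theorem 1

For $\alpha\le\rho/(2L_F)$, smoothness of $F$, the first mirror inequality and Young's inequality give
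$$\Phi(x^{t+1})\le\Phi(x^t)-\frac{\alpha\rho}2\|\mathcal G^t\|^2+\frac\alpha\rho\|D_x^t-\nabla F(x^t)\|^2.$$
Let $Z=\rho^2\sum_t\mathbb E\|\mathcal G^t\|^2=\rho^2X/\alpha^2$ and $W=\sum_t\mathbb E\|D_x^t-\nabla F(x^t)\|^2$. Summing gives $Z\le2\rho\Delta/\alpha+2W$.

By Proposition 1 and Lemmas 3 and 4, $W\le C_1(S+X)$ for some $C_1\lesssim1$. Take $c_1=\min\{1/(2L_F),1/(2\sqrt{C_1})\}$, so that $C_1X\le Z/4$. Then
$$Z\le4\rho\Delta/\alpha+4C_1S,\qquad W\le\rho\Delta/\alpha+2C_1S.$$
By (7),
$$\rho^2\sum_t\mathbb E\max\{\|\mathcal G^t\|^2,\|\mathcal G_*^t\|^2\}\le2Z+2W\le10\rho\Delta/\alpha+12C_1S.$$
Dividing by $\rho^2T$ gives the stated inequality.

Each sampled direction costs at most six queries. Since $\sum_{k<K}n_k\le(2\kappa+1)n+K\lesssim n$ and $B\lesssim n$, the total is $\lesssim Tn$. For $\delta=\Theta(\sqrt\epsilon)$ and $T=\Theta(1/\epsilon)$, this is $O(N_\sigma(\epsilon))$. ∎

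## D Proof of Theorem 2

Auxiliary notation in this appendix is local, and $C$ denotes absolute constants. We build a chain of $T$ hidden directions. The next direction becomes visible only to a query close to a hidden key.

### D.1 Construction

Fix a smooth $\varpi$ with $\varpi(t)=t$ on $[0,4]$, $0\le\varpi'\le1$, and $\varpi$ constant on $[5,\infty)$. In any dimension, set
$$V(v)=\int_0^{\|v\|}\varpi(t)\,dt,\qquad\operatorname{sat}(v)=\nabla V(v).$$
The map $\operatorname{sat}$ is 1-Lipschitz, has norm at most $5$, and is the identity on $\{\|v\|\le4\}$. Outside that ball its norm is at least $4$. Its derivatives up to order three are bounded independently of the dimension.

For $0<\omega\le1/8$, fix the following smooth functions.

- A radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|v\|\le1/8$ and to $0$ for $\|v\|\ge1/4$.
- An angle $\vartheta$, equal to $\pi/2$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$.
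- A wall $b$, equal to $0$ on $[0,2]$, with $0\le b'\le3$ everywhere and $b'=3$ on $[3,\infty)$.
- A link $\varphi$ with $|\varphi'|\le1$ and $|\varphi''|\le C/\omega$. It vanishes on $[-\omega,\omega]$ and is nonincreasing on $[-2\omega,2\omega]$. It has $\varphi'=-1$ on $(-\infty,-2\omega]\cup[2\omega,3/4]$ and $\varphi'=1$ on $[1,\infty)$.

Only $\varphi$ depends on $\omega$, and $\varphi\ge-1$.

Let $U\in\mathbb R^{p\times T}$ have orthonormal columns $U_t$, and let $k_1,\dots,k_T\in\mathbb R^m$ be the keys. For $s\in\mathbb R^p$ and $v\in\mathbb R^m$, define
$$u=u(s)=\sqrt T\,U^\top\operatorname{sat}(s/\sqrt T),\qquad a_t(u)=\sin^2\vartheta(u_t)\prod_{j<t}\cos^2\vartheta(u_j),$$
$$\bar k(u)=\sum_ta_t(u)k_t,\qquad\Gamma(u,v)=\sum_ta_t(u)\,\omega\operatorname{sat}(u_t/\omega)\,\chi(v-k_t).$$
The weights $a_t$ are nonnegative and sum to at most one. For an absolute constant $c\in(0,1]$ chosen below, let
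$$P(s,v)=Tb(\|s\|/\sqrt T)+\sum_t\varphi(u_t)-c\,\Gamma(u,v),\qquad Q(s,v)=\langle\operatorname{sat}(v),\bar k(u)\rangle.$$
A sample $\nu=(\nu_1,\dots,\nu_T)$ consists of independent $\mathcal N(0,I_m/m)$ vectors. The sample function $Q(s,v;\nu)$ is obtained by replacing each $k_t$ in $Q$ by $k_t+\varsigma\nu_t$, where $\varsigma\ge1$.

**Lemma 5.** *Suppose $\max_t\|k_t\|\le2$ and $m\ge\log T$.*

*(a) $|Q|\le10$, and the derivatives of $Q$ up to order three are bounded by $C$. The first two derivatives of $Q(\cdot\,;\nu)-Q$ have $L^2$ norm at most $C\varsigma$ at every point.*

*(b) $P(0,v)=0$, $P\ge-T-1$, $\|\nabla\Gamma\|\le C$, and*
$$\|\nabla_sP\|\le C\sqrt T,\quad\|\nabla_vP\|\le C\omega,\quad\|\nabla_{ss}^2P\|\le C/\omega,\quad\|\nabla_{sv}^2P\|\le C,\quad\|\nabla_{vv}^2P\|\le C\omega.$$

*Proof.* For complex $\phi_j$, we have $|\sin\phi_j|^2+|\cos\phi_j|^2=\cosh(2\operatorname{Im}\phi_j)\ge1$. Hence
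$$\sum_t\Big|\sin^2\phi_t\prod_{j<t}\cos^2\phi_j\Big|\le\prod_j\cosh(2\operatorname{Im}\phi_j)\le e^{2\|\operatorname{Im}\phi\|^2}.$$
Apply Cauchy's formula along any $i\le3$ real unit directions. The absolute values of the resulting mixed derivatives sum over $t$ to at most $e^{2i^2}$. The coordinatewise map $u\mapsto(\vartheta(u_j))_j$ has derivatives bounded independently of $T$. By the chain rule,
$$\sum_t|D^ia_t(u)[h_1,\dots,h_i]|\le C\qquad\text{for }i\le3\text{ and unit vectors }h_1,\dots,h_i.$$
Also $\|Du\|\le1$ and $\|D^iu\|\le CT^{(1-i)/2}$ for $i=2,3$.

The product rule now gives the bounds on $Q$, and bounds the noise derivatives by $C\varsigma\max_t\|\nu_t\|$. Since $\mathbb Ee^{m\|\nu_t\|^2/4}=2^{m/2}$, we have $\mathbb E\max_t\|\nu_t\|^2\le4(\log T)/m+2\le6$. This proves (a).

Likewise, a derivative of $\Gamma$ of total order at most two, of which $i$ are in $u$, is bounded by $C\omega^{1-i}$. The function $\sum_t\varphi(u_t)$ has gradient norm at most $\sqrt T$ and Hessian norm at most $C/\omega$ in $u$. The chain rule gives (b). ∎

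### D.2 Location of the Stationary Points

Define
$$F_1(s,v)=P(s,v)+cV(v)-cQ(s,v),\qquad F_2(s)=P(s,\bar k(u(s))).$$

**Lemma 6.** *There are absolute constants $c,\omega_0>0$ such that the following holds for $\omega\le\omega_0$ and $\max_t\|k_t\|\le2$. For $i=1,2$, every point with $\|\nabla F_i\|\le c/16$ has $u_T(s)>3/4$.*

*Proof.* As a function of $s$, and up to an additive constant,
$$F_i=Tb(\|s\|/\sqrt T)+G(u(s)),\qquad G(u)=\sum_t\varphi(u_t)-cE(u).$$
Here $E=\Gamma(u,v)+\langle\operatorname{sat}(v),\bar k(u)\rangle$ for $i=1$, and $E=\Gamma(u,\bar k(u))$ for $i=2$. In both cases $\|\nabla E\|\le C$. Choose $c$ so that $c\|\nabla E\|\le1/4$, and $\omega_0\le1/8$ so that $2\omega_0\sup\|\nabla\chi\|\le1/16$.

Suppose $\|\nabla F_i\|\le c/16$. If $\|s\|\ge3\sqrt T$, the wall has gradient norm $3\sqrt T$, while the remaining terms contribute at most $\sqrt T+1/4$. Thus $\|s\|<3\sqrt T$. It follows that $u=U^\top s$ and
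$$\nabla_sF_i=U\nabla G(u)+\beta s,$$
where $\beta\ge0$, and $\beta=0$ if $\|s\|\le2\sqrt T$.

If $|u_t|\ge1$, then $\varphi'(u_t)=\operatorname{sign}(u_t)$, so the component along $U_t$ has magnitude at least $3/4$. This is impossible, so $\|u\|\le\sqrt T$. If $\beta>0$, the part of $s$ orthogonal to the columns of $U$ therefore has norm at least $\|s\|/2$. This forces $\beta\|s\|\le c/8$. In all cases,
$$\|\nabla G(u)\|\le3c/16.\tag{9}$$
Hence $|\varphi'(u_t)|<1$, and every $u_t$ lies in $(-2\omega,2\omega)\cup(3/4,1)$.

Suppose some $u_t$ lies in the first interval, and take the least such $t$. Near $u$, we have $a_t=1$ and all other weights vanish. So $\bar k=k_t$ and $\Gamma=u_t\chi(v-k_t)$ there.

For $F_2$, the cutoff is evaluated at $v=k_t$ and equals one. For $F_1$, the bound on $\nabla_vF_1$ gives
$$\|\operatorname{sat}(v)-D\operatorname{sat}(v)^\top k_t\|\le1/16+2\omega\sup\|\nabla\chi\|\le1/8.$$
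Thus $\|\operatorname{sat}(v)\|<4$, so $\|v\|<4$ and $\|v-k_t\|\le1/8$. The cutoff again equals one.

In both cases $\partial_tG=\varphi'(u_t)-c\le-c$, which contradicts (9). ∎

### D.3 Cost of Finding the Keys

**Lemma 7.** *Let $T\ge2$ and $n=\lfloor m\varsigma^2\rfloor$. Suppose $m\ge C\log(Tn)$ and $p\ge CT\omega^{-2}\log(Tn)$ for a sufficiently large $C$. Consider a randomized algorithm that makes fewer than $Tn$ evaluations of $P$ and of the sample functions $Q(\cdot\,;\nu^{(i)})$, and outputs $\hat s$. There are $U$ and keys with $\max_t\|k_t\|\le2$ such that $\Pr(|u_T(\hat s)|\le\omega)\ge1/2$.*

*Proof.* Draw $U$ uniformly and the keys independently from $\mathcal N(0,I_m/m)$. Condition on the algorithm's random seed. Pad the run so that the output is query number $Tn$, and divide the queries into $T$ consecutive phases of length $n$.

Consider an auxiliary run in which a query in phase $t$ is answered after replacing $u_t,\dots,u_T$ by zero. In these answers, $a_j=0$ for $j>t$, and the $t$-th term of $\Gamma$ vanishes. Call a query $(s,v)$ in phase $t$ *good* if
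$$|u_j(s)|\le\omega\quad\text{for all }j\ge t,\qquad\|v-k_t\|\ge1/4.$$
A good query receives its true answer. If all queries of the auxiliary run are good, the two runs therefore coincide and $|u_T(\hat s)|\le\omega$. We bound the probability that a fixed query in phase $t$ of the auxiliary run is not good.

*Directions.* The query depends on $U$ only through $U_1,\dots,U_{t-1}$. Given these columns, the keys and the samples, each $U_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $p-T$. A uniform unit vector in $\mathbb R^q$ has a given coordinate larger than $\varepsilon$ in magnitude with probability at most $2e^{-q\varepsilon^2/2}$. Since $\|\sqrt T\operatorname{sat}(s/\sqrt T)\|\le5\sqrt T$,
$$\Pr(|u_j(s)|>\omega)\le2e^{-(p-T)\omega^2/(50T)}.$$

*Keys.* Condition instead on $U$ and on all keys and sample components with index less than $t$. The earlier phases are then determined, and answers from $P$ in phase $t$ carry no information about $k_t$. Each answer from $Q$ is a known number plus one linear functional of $k_t+\varsigma\nu_t^{(i)}$, chosen using earlier answers.

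By induction on the observations, the posterior is the same as if these functionals had been fixed in advance. Let $\Pi_i$ project onto the span of those used so far with sample $i$. The observations are equivalent to the vectors $\Pi_i(k_t+\varsigma\nu_t^{(i)})$. The posterior of $k_t$ is therefore Gaussian with precision matrix
$$m\Big(I+\varsigma^{-2}\sum_i\Pi_i\Big).$$
Since $\sum_i\operatorname{rank}\Pi_i\le n$, this matrix has trace at most $2m^2$, and hence determinant at most $(2m)^m$. The posterior density is thus at most $(m/\pi)^{m/2}$. A ball of radius $1/4$ has volume at most $(2\pi e/m)^{m/2}4^{-m}$, so
$$\Pr(\|v-k_t\|<1/4)\le(e/8)^{m/2}\le e^{-m/2}.$$

Finally, $\Pr(\|k_t\|>2)\le e^{-m/2}$ by (G3). The probability that some query is not good, or that some key has norm above $2$, is at most
$$Tn\big(2Te^{-(p-T)\omega^2/(50T)}+e^{-m/2}\big)+Te^{-m/2}\le1/2.$$
Averaging over the seed, and then selecting $U$ and the keys, proves the lemma. ∎

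### D.4 The Two Bilevel Instances

Set $\delta=32\sqrt\epsilon/c$, and let $c_2>0$ be a small absolute constant. Take $\epsilon_0$ small enough that the instances below have $\varsigma\ge1$, $\omega\le\omega_0$ and $\nabla_{22}^2g\succeq I/2$. In each instance, a query to $f$ is simulated by one evaluation of $P$, and a query to $g$ by one evaluation of a sample of $Q$.

**The $d_1$ term.** Let $p=\lceil d_1/2\rceil$, $m=\lfloor d_1/2\rfloor$ and $x=\delta(s,v)$. Choose
$$T=\lceil\delta^{-2}\rceil,\qquad\omega=\omega_0,\qquad\varsigma=c_2\bar\sigma(\delta)/\delta.$$
With $y_1$ the first coordinate of $y$, define
$$f(x,y)=\delta^2[P(s,v)+cV(v)]-cy_1,\qquad g(x,y;\nu)=\tfrac12\|y\|^2-\delta^3\operatorname{sat}(y_1/\delta)\,Q(s,v;\nu).$$

By Lemma 5, the first two derivatives of $f$ are bounded by $C$. The $j$-th derivative of the mean coupling term in $g$ is bounded by $C\delta^{3-j}$ for $j\le3$. This gives Assumptions 1 and 2. For small $c_2$, the gradient noise is at most $C\delta^2\varsigma\le1$ and the Hessian noise is at most $C\delta\varsigma\le\sigma$.

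Since $|\delta Q|\le10\delta<4$, the lower-level solution is $y^*(x)=(\delta^2Q(s,v),0,\dots,0)$. Hence $F(x)=\delta^2F_1(x/\delta)$, with $\Delta\le C$ and $y^*(0)=0$. For this instance,
$$Tn=\Omega\big(d_1\bar\sigma(\delta)^2\delta^{-4}\big)=\Omega\big(d_1\epsilon^{-2}\min\{\sigma^2,\epsilon^{-1}\}\big).$$

**The $d_2$ term.** We may assume $d_2\ge d_1$, since otherwise the first term of $N_\sigma$ dominates. Let $p=d_1$, $m=d_2$ and $\lambda=1/\bar\sigma(\sqrt\delta)\in[\sqrt\delta,1]$. Choose
$$T=\lceil1/(\delta\lambda)\rceil,\qquad\omega=\delta/\lambda,\qquad\varsigma=c_2/\delta,$$
and define
$$f(x,y)=\delta\lambda P(x/\lambda,y/\delta),\qquad g(x,y;\nu)=\tfrac12\|y\|^2-\delta\lambda Q(x/\lambda,y/\lambda;\nu).$$

By Lemma 5, $\|\nabla f\|\le C(\delta\sqrt T+\lambda\omega)\le C$. The three Hessian blocks of $f$ are bounded by $C\delta/(\lambda\omega)$, $C$ and $C\lambda\omega/\delta$, all of which equal $C$.

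The $j$-th derivative of the mean coupling term in $g$ is bounded by $C\delta\lambda^{1-j}$. This is at most $C\sqrt\delta$ for $j=2$ and at most $C$ for $j=3$, which gives Assumption 2. The gradient noise is at most $Cc_2\le1$, and the Hessian noise is at most $Cc_2/\lambda\le\sigma$.

Since $\|\delta\bar k/\lambda\|<4$, the lower-level solution is $y^*(x)=\delta\bar k(u(x/\lambda))$. Hence $F(x)=\delta\lambda F_2(x/\lambda)$, with $\Delta\le C$ and $\|y^*(0)\|\le2\delta$. For this instance,
$$Tn=\Omega\big(d_2\bar\sigma(\sqrt\delta)\delta^{-3}\big)=\Omega\big(d_2\epsilon^{-3/2}\min\{\sigma,\epsilon^{-1/4}\}\big).$$

**Completion of the proof.** In both instances,
$$p,m\ge\lfloor d_1/2\rfloor,\qquad T\omega^{-2}\le C\epsilon^{-3/2},\qquad\log(Tn)\le C\log(d/\epsilon).$$
The hypothesis on $d_1$ therefore implies the dimension conditions of Lemmas 5 and 7. For small $c_0$, at least one instance has $Tn>c_0N_\sigma(\epsilon)$.

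On that instance, Lemmas 6 and 7 provide $U$ and keys for which $\|\nabla F(\hat x)\|>c\delta/16=2\sqrt\epsilon$ with probability at least $1/2$. Thus $\mathbb E\|\nabla F(\hat x)\|^2\ge2\epsilon$. ∎
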